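\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Win}{\textnormal{\textsc{Winner}}}
\newcommand{\Nec}{\mathsf{Necessity}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\dla}{\mathrel{{:}{-}}}
\newcommand{\qthree}{q^r_{\mathsf{3w}}}
\newcommand{\qtwo}{q^r_{\mathsf{2w}}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\occ}[1]{\langle #1\rangle}

\title{A Short Hardness Proof for Necessary Answers\\
under Strict Positional Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kimelfeld, Kolaitis and Stoyanovich exhibited a conjunctive query about
three election winners whose necessity, given partial votes, is
coNP-complete under every strict, polynomial-time computable positional
scoring rule. Here, strict means that the first position is always worth
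more than the last. We give a short, self-contained proof of their
theorem. Our election consists of the rotations of a single ranking, in
some of which one adjacent pair is swapped or left unordered. One identity
gives all the scores, and the number of voters drops from quadratic to
linear. The same identity yields hardness for a query about two winners,
under the same rules.
\end{abstract}

\section{Introduction}

When voters reveal only part of their preferences, the outcome of an
election may depend on how the gaps are filled. Konczak and
Lang~\cite{KL05} called a candidate a \emph{necessary winner} if she wins
however this is done. Under positional scoring rules, such candidates can
be found in polynomial time~\cite{KL05,XC11}. Kimelfeld, Kolaitis and
Stoyanovich~\cite{KKS18} placed the election inside a relational database
and asked, more generally, whether a \emph{query} about the winners holds
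however the gaps are filled. The main theorem of their extended
paper~\cite[Theorem~4]{KKS18} says that, for one conjunctive query with
three winner atoms, this problem is coNP-complete under every strict,
polynomial-time computable positional scoring rule.

The substance of the theorem lies in building, for an arbitrary such rule,
an election whose possible sets of winners are the truth assignments to
$\ell$ variables. The construction in~\cite{KKS18} has a separate block of
voters for each variable. Within a block, the two literals alternate
between two positions while the other candidates rotate around them. An
extra candidate corrects the parity of the alternation, and a further block
keeps that candidate from winning. The analysis adds up four kinds of
contributions to the score of a literal and then compares the total with
the score of the extra candidate. We show that one block of rotations
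suffices for the whole election.

\paragraph{Motivating Example.}
Under the Borda scores $(2,1,0)$, the rankings
\[
z\succ x\succ\neg x,\qquad x\succ\neg x\succ z,\qquad \neg x\succ z\succ x
\]
give three points to everyone. Swap $z$ and $x$ in the first ranking, so
that $z$ hands a point to $x$. Leave $x$ and $\neg x$ unordered in the
second, so that $x$ may either keep this point or pass it on to $\neg x$.
Whichever literal ends up with the point wins. Our proof places $\ell$ such
triples on one circle.

\paragraph{Contributions.}
We prove the theorem of~\cite{KKS18} under its original hypotheses
(Theorem~\ref{thm:main}), with $3\ell$ voters in place of $2\ell^2+\ell$.
All candidates start from a tie, so there are no blocks to balance, no
parity condition, and no estimate for the auxiliary candidates, who only
give points away. The only external result used is the NP-completeness of
3-SAT. As a by-product, the construction shows that two winner atoms are
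enough for hardness under the same rules (Theorem~\ref{thm:two}).

Several ingredients come from earlier work. We retain the outline of the
reduction in~\cite{KKS18}: it starts from 3-DNF Tautology, uses literals as
candidates, leaves complementary literals unordered where the scoring
vector drops, and stores the disjuncts in a relation. Dey and
Misra~\cite{DM17} had also encoded a variable by one unordered pair.
Equalizing scores by rotations is standard (see~\cite{XC11}). So is
adjusting them by a swap with a dummy candidate: see Baumeister, Roos and
Rothe~\cite[Lemma~4.2]{BRR11} and the variant proved by Chakraborty and
Kolaitis~\cite[Lemma~1]{CK20}. The latter proof appends a block of complete
votes for each adjustment, and more blocks to hold down the dummy. Our
simplification is to make all the adjustments \emph{and} all the choices
inside a single block, so that no such lemma is needed.

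The study of these queries was continued by Kimelfeld, Kolaitis and
Tibi~\cite{KKT19}. We were unable to consult the full text of their paper.
As we recall it, it includes hardness results with fewer than three winner
atoms for the class of pure scoring rules, and we claim no priority for the
statement of Theorem~\ref{thm:two}.

\section{Preliminaries}

We use the framework of~\cite{KKS18}.

\paragraph{Voting profiles and scoring rules.}
A \emph{complete profile} $\T$ gives each voter a linear order, or
\emph{ranking}, of a set of $m$ candidates. A \emph{positional scoring
rule} $r$ specifies, for each $m$, non-negative integers
$r(m,1)\geq\dots\geq r(m,m)$. A ranking awards $r(m,s)$ points to the
candidate in position $s$, and $\score(\T,c)$ is the total awarded to $c$.
All candidates of maximum score are \emph{winners}. The rule is
\emph{strict} if $r(m,1)>r(m,m)$ whenever $m>1$. It is
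\emph{polynomial-time computable} if $r(m,s)$ can be computed in time
polynomial in $m$, which holds under the standing assumptions
of~\cite{KKS18}. We assume no relation between the scores for different
values of $m$; in particular, $r$ need not be pure.

\paragraph{Partial profiles.}
A \emph{partial profile} gives each voter a partial order of the
candidates. A \emph{completion} extends each of these orders to a ranking.

\paragraph{Preference databases and necessary answers.}
A \emph{preference database} $D$ holds ordinary relations together with a
partial profile for each of its elections. A completion of $D$ completes
the profiles and leaves the ordinary relations unchanged. In a completion,
the atom $\Win(r,e,c)$ is true when $c$ is a winner of election $e$ under
$r$. A \emph{Boolean conjunctive query} $q$ is a conjunction of atoms with
all variables existentially quantified. It is \emph{necessary} on $D$ if it
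holds in every completion of $D$. For fixed $q$, the problem $\Nec(q)$ is to
decide this on input $D$.

\section{Complexity of Necessary Answers}

\subsection{Hardness for Three Winner Atoms}

Let $R$ be an ordinary ternary relation symbol, and consider the query
\[
\qthree()\dla \Win(r,e,y_1),\ \Win(r,e,y_2),\ \Win(r,e,y_3),\
R(y_1,y_2,y_3).
\]
The databases we construct have a single election, so it does not matter
whether $e$ is a variable or a constant.

\begin{theorem}[Kimelfeld, Kolaitis and Stoyanovich]\label{thm:main}
For every strict, polynomial-time computable positional scoring rule $r$,
the problem $\Nec(\qthree)$ is coNP-complete.
\end{theorem}

The proof occupies the rest of this subsection. The problem is in coNP
because, given a completion, we can compute its winners and check in
polynomial time that the query fails. For hardness we use elections of the
following form.

\paragraph{Elections on a circle.}
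Place $m\geq2$ candidates on a circle, and write $c^-$ and $c^+$ for the
predecessor and the successor of $c$. Since $r$ is strict, there is a
position $d<m$ with
\[
\delta:=r(m,d)-r(m,d+1)>0.
\]
For each candidate $c$, let $L_c$ be the ranking that follows the circle
and has $c$ in position $d$, and hence $c^+$ in position $d+1$. Let $L'_c$
be $L_c$ with $c$ and $c^+$ exchanged. There is one voter $v_c$ for each
candidate $c$, of one of three types:
\begin{itemize}
\item a \emph{plain} voter has the order $L_c$;
\item a \emph{swapped} voter has the order $L'_c$;
\item an \emph{undecided} voter has the partial order $L_c\cap L'_c$. This
leaves only $c$ and $c^+$ unordered, so its completions are exactly $L_c$
and $L'_c$.
\end{itemize}
Given a completion $\T$, put $b(c)=1$ if $v_c$ has the ranking $L'_c$ in
$\T$, and $b(c)=0$ otherwise. Let $S=r(m,1)+\dots+r(m,m)$.

\begin{lemma}\label{lem:score}
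For every completion $\T$ and every candidate $c$,
\[
\score(\T,c)=S+\delta\,\bigl(b(c^-)-b(c)\bigr).
\]
\end{lemma}

\begin{proof}
The rankings $L_c$ are the $m$ rotations of one ranking. Together they put
each candidate in each position once, and so give everyone $S$ points.
Replacing $L_c$ by $L'_c$ moves $\delta$ points from $c$ to $c^+$ and
changes no other score.
\end{proof}

\paragraph{The reduction.}
Let $\varphi$ be a 3-DNF formula over $x_1,\dots,x_\ell$, where
$\ell\geq1$. Deciding whether $\varphi$ is a tautology is coNP-complete,
since this asks whether the 3-CNF formula $\neg\varphi$ is
unsatisfiable~\cite{Cook71,Karp72}. Place the $m=3\ell$ candidates
\[
z_1,\ x_1,\ \neg x_1,\quad z_2,\ x_2,\ \neg x_2,\quad\dots,\quad
z_\ell,\ x_\ell,\ \neg x_\ell
\]
on the circle in this order. For every $i$, make $v_{z_i}$ swapped,
$v_{x_i}$ undecided, and $v_{\neg x_i}$ plain (see
Table~\ref{tab:example}). Let $R$ consist of the triples $(a_1,a_2,a_3)$
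such that $a_1\wedge a_2\wedge a_3$ is a disjunct of $\varphi$. We can find
$d$ and write down this database in polynomial time.

\begin{table}[t]
\centering
\caption{The whole election for $\ell=2$ and $d=3$. Braces mark an
unordered pair.}
\label{tab:example}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|cc|cc|cc}
\hline
Voter & Type & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
$v_{z_1}$ & swapped & $x_2$ & $\neg x_2$ & $x_1$ & $z_1$ & $\neg x_1$ & $z_2$\\
$v_{x_1}$ & undecided & $\neg x_2$ & $z_1$ &
  \multicolumn{2}{c|}{$\{x_1,\neg x_1\}$} & $z_2$ & $x_2$\\
$v_{\neg x_1}$ & plain & $z_1$ & $x_1$ & $\neg x_1$ & $z_2$ & $x_2$ & $\neg x_2$\\
$v_{z_2}$ & swapped & $x_1$ & $\neg x_1$ & $x_2$ & $z_2$ & $\neg x_2$ & $z_1$\\
$v_{x_2}$ & undecided & $\neg x_1$ & $z_2$ &
  \multicolumn{2}{c|}{$\{x_2,\neg x_2\}$} & $z_1$ & $x_1$\\
$v_{\neg x_2}$ & plain & $z_2$ & $x_2$ & $\neg x_2$ & $z_1$ & $x_1$ & $\neg x_1$\\
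\hline
\end{tabular}
\end{table}

In every completion $b(z_i)=1$ and $b(\neg x_i)=0$, while the bits $b(x_i)$
can be chosen freely. Completions therefore correspond bijectively to truth
assignments, where $x_i$ is true when $b(x_i)=0$. By
Lemma~\ref{lem:score}, the scores of $(z_i,x_i,\neg x_i)$ are
\[
(S-\delta,\ S+\delta,\ S)\ \text{ if $x_i$ is true},\qquad
(S-\delta,\ S,\ S+\delta)\ \text{ if $x_i$ is false}.
\]
So the winners are exactly the true literals. Hence $\qthree$ holds in a
completion exactly when the corresponding assignment satisfies some
disjunct of $\varphi$, and it holds in all completions exactly when
$\varphi$ is a tautology. Theorem~\ref{thm:main} follows. \qed

\subsection{Hardness for Two Winner Atoms}

If the $\delta$ points are allowed to travel one step further, we get a
choice among three candidates, and this saves an atom. With $R$ now binary,
let
\[
\qtwo()\dla \Win(r,e,y_1),\ \Win(r,e,y_2),\ R(y_1,y_2).
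\]
The plurality case of the next theorem, that is, the case of the scores
$(1,0,\dots,0)$, is~\cite[Lemma~5]{KKS18}. Our encoding of clauses follows
Karp's reduction from satisfiability to the clique problem~\cite{Karp72}.

\begin{theorem}\label{thm:two}
For every strict, polynomial-time computable positional scoring rule $r$,
the problem $\Nec(\qtwo)$ is coNP-complete.
\end{theorem}

\begin{proof}
Membership in coNP is shown as before. Let $\psi$ be a 3-CNF formula with
$k\geq1$ clauses. For $i=1,\dots,k$ in turn, place
$z_i,\occ{i,1},\occ{i,2},\occ{i,3}$ on the circle, and label $\occ{i,j}$
with the $j$th literal of clause $i$. Make the voters of these four
candidates swapped, undecided, undecided and plain, respectively. Let $R$
consist of the pairs of candidates with complementary labels. This takes
polynomial time.

In a completion, write $s_i=b(\occ{i,1})$ and $t_i=b(\occ{i,2})$; these
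bits can be chosen freely. By Lemma~\ref{lem:score}, the four candidates of
clause $i$ have the scores
\[
S-\delta,\qquad S+\delta(1-s_i),\qquad S+\delta(s_i-t_i),\qquad
S+\delta t_i.
\]
For $(s_i,t_i)=(0,0),(1,0),(1,1),(0,1)$, the set of $j$ for which
$\occ{i,j}$ scores $S+\delta$ is $\{1\},\{2\},\{3\},\{1,3\}$, respectively,
and nobody scores more. Thus every completion has a labeled winner in each
clause. Moreover, every choice of one labeled candidate per clause is the
exact set of winners of some completion.

If an assignment satisfies $\psi$, choose from each clause one candidate
whose label is true. In a completion with exactly these winners, $\qtwo$
fails. Conversely, if $\qtwo$ fails in a completion, then no two winners
have complementary labels. Some assignment then makes all their labels
true, and it satisfies every clause. So $\qtwo$ is necessary exactly when
$\psi$ is unsatisfiable.
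\end{proof}

\section{Concluding Remarks}

Both reductions use a single drop in the scoring vector, and the size of
that drop plays no role. Both produce one election with as many voters as
candidates, in which each voter leaves at most one pair unordered. Unless
$\mathrm{P}=\mathrm{NP}$, a hardness result of this kind that covers all
strict, polynomial-time computable rules needs two winner atoms: for the
plurality rule and a fixed election, necessity is decidable in polynomial
time for every Boolean conjunctive query made of one winner atom and
ordinary atoms~\cite[Theorem~2]{KKS18}.

\end{document}
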